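# Exact Representation by Polynomial Symplectic Neural Networks in Two Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

A P-SympNet is a finite composition of exact flows of polynomial ridge Hamiltonians. These networks are known to represent every linear symplectic map. We develop their nonlinear representation theory in two degrees of freedom. The flow of a polynomial Hamiltonian on $\mathbb R^4$ is a P-SympNet for all small time steps if and only if a P-SympNet change of coordinates brings the Hamiltonian to one of four explicit normal forms. For inputs with algebraic coefficients, an algorithm decides this condition, and also decides whether a given polynomial map of $\mathbb R^4$ is a P-SympNet. The depth that a representable map needs is bounded by a computable function of its degree. Lastly, we determine all identities between such networks. In algebraic terms, we solve the membership problem for the tame symplectic group in dimension four, classify its Hamiltonian flows, and present it as an amalgam of three subgroups.

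**Keywords:** Symplectic Neural Networks; Exact Representation; Polynomial Flows; Tame Symplectomorphisms; Locally Nilpotent Derivations.

## 1 Introduction

A network whose layers are exact Hamiltonian flows is symplectic for every value of its parameters. One can ask which maps such a network approximates, and which it represents exactly. Universality theorems answer the first question. The second determines when a finite network can have zero error, and much less is known about it.

We consider Hamilton's equations
$$\dot p=-\partial H/\partial q,\qquad \dot q=\partial H/\partial p,$$
written as $\dot x=J\nabla H$ with $x=(p,q)\in\mathbb R^{2n}$, and denote the time-$h$ flow by $\phi^H_h$. The *P-SympNets* of Tapley (2024) are the finite compositions of layers
$$x\mapsto x+\alpha'(v^Tx)\,Jv, \tag{1}$$
where $v\in\mathbb R^{2n}$ and $\alpha$ is a univariate polynomial, into which we absorb the time step. A network has *size* at most $N$ if it has at most $N$ layers and each $\alpha$ has degree at most $N$.

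Tapley proves that every linear symplectic map is a P-SympNet with at most $5n$ layers, so that quadratic Hamiltonians can be learned without error. We settle the corresponding nonlinear problem for $n=2$. Our contributions, all on $\mathbb R^4$, are as follows.

- We give an algorithm that decides whether a polynomial map with algebraic coefficients is a P-SympNet. We also bound the size that is needed by a computable function of the degree of the map (Theorem 8).
- We find all polynomial Hamiltonians whose flows are P-SympNets for all small time steps (Theorem 9).
- We determine when two P-SympNets compute the same map (Theorem 10).

All three rest on an analysis of a greedy descent that lowers a weighted degree of a Hamiltonian by changes of coordinates (Theorem 6).

### 1.1 Previous Work and Motivation

Compositions of shears approximate symplectic maps (Turaev, 2002; Jin et al., 2020; Berger and Turaev, 2022) and can match finite symplectic jets (Løw et al., 2013; Kanel-Belov et al., 2017). Exact factorizations are known for linear maps (Jin et al., 2022; Tapley, 2024) and for quadratic maps (Moser, 1994). For $n=1$, the theorem of Jung (1942) implies that every symplectic polynomial map with a polynomial inverse is a P-SympNet. Polynomial flows in the plane were classified by Bass and Meisters (1985).

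This suggests that a flow should be representable whenever it is polynomial. A toy example shows that the answer for $n=2$ is more delicate. The Hamiltonian
$$H=\tfrac12\,(q_1p_2+q_2^2)^2 \tag{2}$$
has a flow that is polynomial in both $x$ and $h$. Nevertheless, our criterion shows in Section 4 that $\phi^H_h$ is not a P-SympNet for any $h\ne0$.

P-SympNets turn out to be the *tame* symplectomorphisms in the sense of Belov-Kanel and Kontsevich (2005). The closest earlier results concern the tame automorphisms of three-space, with no symplectic structure. Shestakov and Umirbaev (2004) gave a recognition algorithm for them, and used it to show that the automorphism of Nagata (1972) is not tame. Kuroda (2026) proved the latter statement in characteristic at least seven. Umirbaev (2006) and Wright (2015) obtained presentations of that group. This theory depends on degree estimates for three polynomials, and we do not use it.

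Our method combines three older ideas. Lamy and Przytycki (2018) organize tame coordinate systems by the monomial valuations that they share. Dixmier (1968) simplifies a locally nilpotent element of the first Weyl algebra by means of its Newton polygon. Whitehead (1936) removes the peaks from a chain of automorphisms. The main new ingredients are a classification of the edges of the Newton polygon (Lemma 13) and a local connectivity result (Proposition 15).

Section 2 sets up the descent, Section 3 derives the representation theorems, and Section 4 treats the example (2). The longer proofs are in the appendices.

## 2 Simplifying a Hamiltonian by Changes of Coordinates

We work over a field $\mathbb K$ of characteristic zero, with $R=\mathbb K[p_1,p_2,q_1,q_2]$ and
$$\{f,g\}=\sum_{i=1}^2\left(f_{q_i}g_{p_i}-f_{p_i}g_{q_i}\right),\qquad D_f=\{\,\cdot\,,f\}.$$
Two polynomials *commute* if their bracket vanishes. We call $f$ *locally nilpotent* if each $g\in R$ is killed by a power of $D_f$. We call $f$ *locally finite* if, for each $g$, the iterates $D_f^jg$ span a finite-dimensional space. A *symplectomorphism* will mean a polynomial symplectic map of $\mathbb K^4$ with a polynomial inverse.

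### 2.1 P-SympNets as a Group

A *shear* is the time-one flow of a polynomial in two commuting coordinates, such as $(p,q)\mapsto(p-\nabla V(q),q)$. We use three groups of symplectomorphisms.

- $\mathcal G_1$ consists of the affine ones.
- $\mathcal G_2$ consists of those whose pullback maps $\mathbb K[q_1,q_2]$ onto itself.
- $\mathcal G_3$ consists of those whose pullback maps each of $\mathbb K[q_1]$ and $\mathbb K[q_1]+\mathbb Kp_2+\mathbb Kq_2$ onto itself.

**Lemma 1.** *The P-SympNets over $\mathbb K$ form the group $\mathcal T$ generated by linear symplectic maps and shears. This group contains $\mathcal G_1$, $\mathcal G_2$ and $\mathcal G_3$.*

*Proof.* A layer (1) is linearly conjugate to a shear, and its inverse is a layer. Conversely, the linear symplectic group is generated by transvections, which are layers. Every $V(q)$ is a sum of ridge polynomials in $q$, whose flows commute, so shears are P-SympNets.

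A symplectomorphism that fixes $q_1$ and $q_2$ is a shear. By Jung's theorem, the automorphisms of $\mathbb K[q_1,q_2]$ are generated by the affine ones and those of the form $q_2\mapsto q_2+u(q_1)$. Hence $\mathcal G_2$ is generated by its affine elements and the shears with Hamiltonians $V(q)$ and $u(q_1)p_2$. Finally, composing an element of $\mathcal G_3$ with a suitable linear symplectic map of $(p_2,q_2)$ puts it in $\mathcal G_2\cap\mathcal G_3$. ∎

We call the elements of $\mathcal T$ *tame*.

### 2.2 Frames and Degree Functions

A *frame* is a tuple $E=(P_1,P_2,Q_1,Q_2)$ that generates $R$ and has the canonical brackets. Thus a frame is a symplectomorphism, regarded as a coordinate system. The *transition* from $E$ to $E'$ is $E'\circ E^{-1}$. We write $z^*$ for the entry conjugate to $z$. To *reorder* a frame is to exchange its two pairs or to replace a pair $(z,z^*)$ by $(z^*,-z)$, any number of times.

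Our weights lie in the ordered field $\mathbb F=\mathbb Q(\epsilon)$, where $\epsilon>0$ is *infinitesimal*, that is, smaller than every positive rational. Put $\square=[\epsilon,1-\epsilon]^2\subset\mathbb F^2$.

**Definition 2 (Degree function).** For a frame $E$ and $a\in\square$, let $\deg_{E,a}$ be the weighted degree on $R$ in which $Q_i$ has weight $a_i$ and $P_i$ has weight $1-a_i$. These are the *degree functions of $E$*. A *chain* is a sequence $E_0,\delta_1,E_1,\dots,\delta_r,E_r$ in which $\delta_i$ is a degree function of both $E_{i-1}$ and $E_i$.

The pair $(E,a)$ grades $R$, and we write $\bar f$ for the leading form of $f$. Only finitely many monomials have a given degree, as one sees by substituting a small positive rational for $\epsilon$. A frame is *graded* if its entries are homogeneous. The function $\deg_{E,a}$ is a degree function of every graded frame.

We will often use the following immediate criterion.

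> **(C)** $\deg_{E,a}=\deg_{E',a'}$ if and only if each entry of either frame has degree at most its own weight when measured by the other degree function.

**Lemma 3.** *Suppose that $E$ and $E'$ share a degree function, and reorder both so that their weights are sorted, $a_1\le a_2\le\frac12$. Then their weights agree, and the transition lies in*
$$\mathcal G_1\ \text{ if } a_1=\tfrac12,\qquad \mathcal G_2\ \text{ if } a_2<\tfrac12,\qquad \mathcal G_3\ \text{ if } a_1<a_2=\tfrac12 .$$
*A frame is tame if and only if a chain joins it to the standard frame $(p,q)$.*

*Proof.* The weights are the degrees of a minimal homogeneous generating set of the associated graded algebra, so they agree. The three cases follow by listing the monomials of degree at most $a_1$ and at most $a_2$. By Lemma 1, all transitions in a chain are therefore tame. Conversely, a linear map preserves the degree function with $a=(\frac12,\frac12)$, and a shear with Hamiltonian $V(Q)$ preserves the one with $a=(\epsilon,\epsilon)$. ∎

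### 2.3 The Descent

Fix a nonconstant $f\in R$. The *level* of a degree function $\delta$ is $\delta(f)$. The *height* of a chain is the largest level in it. We put
$$\mu(E)=\min_{a\in\square}\deg_{E,a}f .$$
This is a linear program over $\mathbb F$, so the minimum is attained. A degree function that attains it is a *minimizer* of $E$. More generally, if $E$ and $E'$ share a degree function, let $\ell(E,E')$ be the least level of a shared one. Thus $\mu(E)=\ell(E,E)$.

**Lemma 4.** *The values $\ell(E,E')$ form a well-ordered subset of $\mathbb F$.*

*Proof.* By (C), $\ell(E,E')$ is the value of a linear program in $(a,a')\in\square\times\square$. Its data are nine finite subsets of $\mathbb N^4$: the supports of $f$ and of the entries of $E'$ in the frame $E$, and the supports of the entries of $E$ in the frame $E'$.

Consider an infinite sequence of such data. By the lemmas of Dickson and Higman (Higman, 1952), there are $i<j$ such that every exponent in each of the $i$th sets is componentwise at most some exponent in the corresponding $j$th set. All weights are positive, so the $i$th program has weaker constraints and no larger objective. Hence the sequence of values is not strictly decreasing. ∎

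**Definition 5 (Descent).** Start from the standard frame. At a frame $E$, choose a minimizer by any fixed rule and grade $R$ by it. If some graded frame $E'$ has $\mu(E')<\mu(E)$, move to $E'$ and repeat. Otherwise halt.

The descent visits only tame frames, by Lemma 3, and it always halts, by Lemma 4. Graded frames and their inverses have finitely many coefficients, and $\mu(E')$ depends only on the support of $f$ in $E'$. So the existence of $E'$ is a first-order condition on the coefficients of $f$. For real algebraic coefficients it can be decided, and $E'$ can be found, by quantifier elimination (Tarski, 1951).

Call $c\in\mathbb F$ *regular* for $f$ in either of two cases: $f$ is locally nilpotent and $c>0$ is not infinitesimal, or $f$ is locally finite and $c>1$. Let $c_0$ be the least value of $\mu$ over all tame frames.

**Theorem 6 (No spurious minima).**

*(i) If the descent halts at $E$ and $\mu(E)$ is regular, then $\mu(E)=c_0$.*

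*(ii) If $c_0$ is regular, then among all degree functions of tame frames exactly one has level $c_0$.*

The proof is given in Appendices A and B.

## 3 Representation Theory for Nonlinear Systems

### 3.1 Polynomial Maps

The following lemma allows us to test a map by means of a single polynomial.

**Lemma 7.** *Let $F$ be a frame with position entries $F_1,F_2$, and suppose that $\deg_{E,a}(F_1F_2)$ is infinitesimal. Then exactly two entries of $E$ have infinitesimal weight, and they generate $\mathbb K[F_1,F_2]$. In particular, $F\circ E^{-1}\in\mathcal G_2$ after reordering $E$.*

*Proof.* Both $F_i$ are polynomials in the entries of infinitesimal weight, and each conjugate pair contains at most one such entry. Since $F_1,F_2$ are algebraically independent, there are two such entries. They commute with $F_1$ and $F_2$, so they lie in $\mathbb K[F_1,F_2]$. ∎

**Theorem 8 (Representation of maps).**

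*(i) There is an algorithm that decides whether a polynomial map of $\mathbb R^4$ with algebraic coefficients is a P-SympNet, and if so returns its layers.*

*(ii) There is a computable function $N(d)$ such that every P-SympNet on $\mathbb R^4$ that has degree at most $d$ as a polynomial map equals a P-SympNet of size at most $N(d)$. In particular, these maps form a semialgebraic set.*

*Proof.* Let $F$ have degree at most $d$. A polynomial symplectic map in four variables need not have a polynomial inverse (Long, 2026). If the inverse exists, however, it has degree at most $d^3$ (Bass et al., 1982). Being a frame is therefore a first-order condition on $F$, and we test it first.

Let $F$ be a frame, and run the descent for the locally nilpotent polynomial $f=F_1F_2$. If it halts at an infinitesimal level, then $F$ is tame by Lemma 7. Conversely, if $F$ is tame then $c_0\le\mu(F)=2\epsilon$, so the descent halts at an infinitesimal level by Theorem 6(i). This decides membership. The layers of a tame $F$ are then found by quantifier elimination, trying each size in turn.

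For (ii), consider two statements about a frame $F$ of degree at most $d$ over a real closed field.

- $T_N$: the map $F$ is a P-SympNet of size at most $N$.
- $S_N$: some P-SympNet $E$ of size at most $N$ satisfies the halting condition for $f=F_1F_2$, and $\mu(E)$ is not infinitesimal.

Both are first-order. Indeed, $f$ has bounded degree in such a frame $E$, so it has finitely many possible supports, and we may let the support determine the chosen minimizer. Both statements become weaker as $N$ grows.

By the preceding argument, a tame $F$ satisfies some $T_N$, and a frame that is not tame satisfies some $S_N$. A tame $F$ satisfies no $S_N$, because the proof of Theorem 6(i) applies to every tame frame that satisfies the halting condition. By the compactness theorem, there is one $N$ for which $T_N$ or $S_N$ holds for every $F$, over every real closed field. This $N$ has the required property, and it can be found by Tarski's decision procedure. ∎

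### 3.2 Hamiltonian Flows

We now determine how far the representation property of quadratic Hamiltonians extends. In the list below, $u,v,V$ are arbitrary polynomials, $S$ is a quadratic form, $A$ is a constant matrix, $b$ is a constant vector, and $\alpha,\beta,\gamma$ are constants.
$$
\begin{aligned}
&\text{(a)}\quad \deg K\le 2,\\
&\text{(b)}\quad K=p^T(Aq+b)+V(q_1,q_2),\\
&\text{(c)}\quad K=(\alpha q_1+\beta)p_1+(\gamma q_2+u(q_1))p_2+V(q_1,q_2),\\
&\text{(d)}\quad K=(\alpha q_1+\beta)p_1+S(p_2,q_2)+u(q_1)p_2+v(q_1)q_2+V(q_1).
\end{aligned}
$$

**Theorem 9 (Representation of flows).** *For a real polynomial $H$ on $\mathbb R^4$, the following are equivalent.*

*(i) There are a nonempty open set $U$ and $h_0>0$ such that, for each $h\in(0,h_0)$, the flow $\phi^H_h$ agrees on $U$ with some P-SympNet.*

*(ii) For every $h\in\mathbb R$, the flow $\phi^H_h$ is a P-SympNet on $\mathbb R^4$, of size bounded independently of $h$.*

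*(iii) $H=K\circ\Psi$, where $\Psi$ is a P-SympNet and $K$ has one of the forms (a)–(d).*

*(iv) $H$ is constant, or the descent for $f=H$ halts at a level at most $1$.*

*In particular, these conditions are decidable when $H$ has algebraic coefficients.*

*Proof.* We may assume that $H$ is nonconstant. Clearly (ii) implies (i).

*(i) implies (iv).* Shrink $U$ to a ball and decrease $h_0$, so that the flow is analytic on $(-h_0,h_0)\times U$. For some $d$, uncountably many of the maps $\phi^H_h$ have degree at most $d$. By analyticity, all $x$-derivatives of the flow of order $d+1$ vanish identically. Differentiating in $h$ shows that all $D_H^jp_i$ and $D_H^jq_i$ have degree at most $d$. Hence $H$ is locally finite, its flow is global and polynomial, and $\phi^H_h$ is tame for $0<h<h_0$.

Suppose that the descent halts at $E$ with $\mu(E)>1$. By Theorem 6, the minimizer $\delta=\deg_{E,a}$ is the only degree function of a tame frame at this level. The frame $E\circ\phi^H_h$ is tame and $H\circ\phi^H_h=H$, so $\deg_{E\circ\phi^H_h,a}=\delta$. Thus $\delta(z\circ\phi^H_h)=\delta(z)$ for every entry $z$ of $E$ and $0<h<h_0$. Differentiating at $h=0$ gives
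$$\delta(D_Hz)\le\delta(z).$$
But $\{z,\bar H\}\ne0$ for some entry $z$, and then $\delta(D_Hz)=\delta(z)+\mu(E)-1>\delta(z)$. This is a contradiction.

*(iv) implies (iii).* Let $\Psi$ be the final frame, with sorted weights, and write $H=K\circ\Psi$. Every monomial of $K$ has weighted degree at most $1$. If $a_1=\frac12$, this is (a). If $a_2<\frac12$, then $K$ is affine in $p$ and the coefficient of $p_i$ has degree at most $a_i$. This gives (b) when $a_1=a_2$ and (c) when $a_1<a_2$. The case $a_1<a_2=\frac12$ gives (d).

*(iii) implies (ii).* In the four cases, take the weights $(\frac12,\frac12)$, $(\eta,\eta)$, $(\eta,m\eta)$ and $(\eta,\frac12)$, with $m$ a large integer and then $\eta$ a small positive rational. Then $K$ has weighted degree at most $1$. So $D_K$ preserves each finite-dimensional space of polynomials of bounded weighted degree. It follows that $\phi^K_h$ is a symplectomorphism of bounded degree that preserves the weighted degree, and it is tame by Lemma 3. Now apply Theorem 8(ii) to $\phi^H_h=\Psi^{-1}\circ\phi^K_h\circ\Psi$. ∎

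### 3.3 Identifiability

By Lemma 1, every P-SympNet is a word in $\mathcal G_1\cup\mathcal G_2\cup\mathcal G_3$. Such a word can be rewritten by deleting an identity letter, by multiplying two consecutive letters that lie in a common $\mathcal G_i$, or by reversing one of these operations. No other identities exist.

**Theorem 10 (Identities between networks).** *Two words define the same map of $\mathbb K^4$ if and only if one can be rewritten into the other. Equivalently, $\mathcal T$ is the product of $\mathcal G_1,\mathcal G_2,\mathcal G_3$ amalgamated along their pairwise intersections.*

The proof is given in Appendix C.

## 4 A Quartic Example

We return to (2). Put $\Delta=q_1p_2+q_2^2$ and $\tau=h\Delta$. Since $\Delta$ is conserved, the flow is
$$\phi^H_h(p,q)=\left(p_1-\tau p_2+\tau^2q_2+\tfrac13\tau^3q_1,\ \ p_2-2\tau q_2-\tau^2q_1,\ \ q_1,\ \ q_2+\tau q_1\right).$$
It is a symplectic lift of Nagata's automorphism, and $H$ is locally nilpotent. In the standard frame, the weighted degree of $H$ is
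$$2\max(1+a_1-a_2,\ 2a_2).$$
The minimum is $\frac43(1+\epsilon)$. It is attained by the degree function $\delta$ that gives $q_1,q_2,p_2,p_1$ the weights
$$\epsilon,\qquad \tfrac13(1+\epsilon),\qquad \tfrac13(2-\epsilon),\qquad 1-\epsilon .$$
Each variable is the only monomial of its weight. So graded frames only rescale and reorder the variables, and the descent halts at once, at a level above $1$. Thus $H$ satisfies none of the conditions of Theorem 9.

The same computation excludes every single time step $h\ne0$. If $\phi^H_h$ were tame, it would preserve $\delta$ by Theorem 6(ii), as in the proof of Theorem 9. But $\delta(q_2+h\Delta q_1)>\delta(q_2)$.

## 5 Discussion and Conclusion

In two degrees of freedom, the polynomial Hamiltonians that P-SympNets integrate exactly for all small time steps are the quadratic ones and three further families, up to a change of coordinates that the network can itself express. One descent recognizes these Hamiltonians and the representable maps, and its analysis also yields all identities between networks.

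The results concern exact equality and polynomial layers. They place no restriction on approximation. We have proved that $N(d)$ is computable, but we have no explicit estimate for it or for the running time of the descent.

We make no classification claim for $n\ge3$, where the answer changes. The Hamiltonians $q_3\Delta$ and $p_3\Delta$ on $\mathbb R^6$ have tame flows, and their bracket $\Delta^2$ commutes with both. A commutator of their flows therefore represents the flow of (2), extended by the identity. This is a symplectic form of the argument of Smith (1989). Whether representability is decidable in three or more degrees of freedom is left open.

## Appendix A. Locally Nilpotent Hamiltonians

We use three standard facts about a nonzero locally nilpotent derivation $D$ of a domain containing $\mathbb Q$ (see Freudenburg, 2017).

- If $g$ divides $Dg$, then $Dg=0$.
- The domain has transcendence degree one over $\ker D$.
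- If $Dt=1$, the domain is the polynomial ring $(\ker D)[t]$.

We also use the theorem of Rentschler (1968): for the ring $\mathbb K[x,y]$, the kernel is $\mathbb K[u]$, where $u$ is one of a pair of generators.

**Lemma 11.** *Grade $\mathbb K[x,y]$ by positive weights. If a nonzero locally nilpotent derivation kills a nonconstant homogeneous polynomial, then its kernel is $\mathbb K[u]$, where $u$ is homogeneous and has the form $x+\beta y^j$ or $y+\beta x^j$.*

*Proof.* Normalize Rentschler's generator by $u(0)=0$. It then divides the given homogeneous polynomial, so it is homogeneous. It has a nonzero linear term, say in $x$. By homogeneity, no other monomial of $u$ contains $x$. ∎

Now fix a frame, which we write as $(p,q)$, and a degree function $\delta$ with weights $a$. The bracket of homogeneous elements $g,f$ is zero or homogeneous of degree $\delta(g)+\delta(f)-1$. Hence leading forms of commuting polynomials commute. Also, for homogeneous $g$, the element $D_{\bar f}^jg$ is zero or is the leading form of $D_f^jg$, of degree $\delta(g)+j(\delta(f)-1)$.

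It follows that $\bar f$ is locally nilpotent if $f$ is. The same conclusion holds if $f$ is locally finite and $\delta(f)>1$, since only finitely many degrees occur in a finite-dimensional space. These remarks apply to all $a\in(0,1)^2$. In particular, *the leading form at a regular level is locally nilpotent*.

The *charge* of a monomial $q^\kappa p^\nu$ is $w=\kappa-\nu\in\mathbb Z^2$. Its degree is $a\cdot w+|\nu|$, where $|\cdot|$ denotes the $\ell^1$ norm. For an entry $z$, let $w_z$ be the exponent of $z$ minus that of $z^*$. Each charge belongs to exactly one *pure* monomial, meaning one that contains no conjugate pair. The degree of that monomial is
$$\|w\|=\sum_i\left(a_i\max(w_i,0)+(1-a_i)\max(-w_i,0)\right).$$
This function is convex and positively homogeneous. If $w,w'$ lie in opposite open quadrants and $\|w\|=\|w'\|=c$, then it is less than $c$ at their midpoint. By convexity,
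$$\text{the line through $w$ and $w'$ has no third point with }\|\cdot\|=c. \tag{3}$$

For homogeneous $f$, let $\Pi(f)$ be the convex hull of the charges of its monomials. The part of $f$ that lies over a face of $\Pi(f)$ is a leading form for nearby weights $a+t\lambda$. The next lemma is a Hamiltonian counterpart of a result of Hadas and Makar-Limanov (2000).

**Lemma 12.** *Let $f$ be locally nilpotent and homogeneous of degree $c$.*

*(i) If $w_z\ge0$ on $\Pi(f)$, then $f$ commutes with $z$, that is, $f$ does not involve $z^*$.*

*(ii) Over each vertex $w$ of $\Pi(f)$ lies a single monomial, which is pure. In particular, $\|w\|=c$.*

*Proof.* In (i), the polynomial $D_fz=\pm\partial f/\partial z^*$ is divisible by $z$, so it vanishes. For (ii), apply (i) to the part of $f$ over the vertex, which is again locally nilpotent. ∎

**Lemma 13 (Edges).** *Let $f$ be locally nilpotent and homogeneous. Suppose that $\Pi(f)$ is a segment $[w,w']$ whose endpoints lie in opposite open quadrants or on opposite open half-axes. Then some shear gives a frame in which $f$ is a pure monomial of charge $w$ or $w'$. The Hamiltonian of this shear is homogeneous of degree $1$ for all weights for which $f$ is homogeneous.*

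*Proof.* If the segment lies on an axis, then $f$ involves only one conjugate pair, by Lemma 12(i). By Lemma 11 it is a multiple of a power of some $z+\beta(z^*)^j$. A multiple of $(z^*)^{j+1}$ is then the required Hamiltonian.

Otherwise, reorder so that $w$ has negative entries and $w'$ has positive entries. Let $k$ be the greatest common divisor of $|w|$ and the entries of $w'-w$, and put
$$e=(w'-w)/k,\qquad m=|w|/k,\qquad m'=|w'|/k=|e|-m .$$
The weights $b$ for which $f$ is homogeneous form the line $b\cdot e=m$. Call a polynomial *bihomogeneous* if it is homogeneous for all these weights. Its *bidegree* is its degree, regarded as an affine function on this line.

Since $(e,-m)$ is a primitive integer vector, two monomials of equal bidegree have charges that differ by $je$ for an integer $j$. Their degrees in $p$ then differ by $-jm$, and their degrees in $q$ differ by $jm'$. We call the parts of a bihomogeneous polynomial of highest and lowest degree in $p$ its *back* and its *front*. Both are leading forms for nearby weights. For $f$ they are multiples of $p^{-w}$ and $q^{w'}$.

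*Step 1: a second Hamiltonian.* Write $D=D_f$. Since $f$ involves all four variables, there are largest integers $i,j\ge1$ with $g_1=D^iq_1\neq0$ and $g_2=D^jp_1\ne0$. Both polynomials are bihomogeneous and commute with $f$.

They are also locally nilpotent. Indeed, $\exp(tD)$ is a Poisson automorphism of $R[t]$, so $\exp(tD)q_1$ and $\exp(tD)p_1$ are locally nilpotent. This property passes to their leading coefficients in $t$, which are multiples of $g_1$ and $g_2$.

Let $c(b)$ be the bidegree of $f$. The bidegrees of $g_1$ and $g_2$ are
$$b_1-i+i\,c(b)\qquad\text{and}\qquad 1-b_1-j+j\,c(b).$$
If both were multiples of $c(b)$, then so would be the nonconstant function $b_1-i$ and the nonzero constant $1-i-j$. This is impossible. So one of the two polynomials, say $g$, has bidegree linearly independent of $c(b)$. The products $f^rg^s$ then have distinct bidegrees, and $f,g$ are algebraically independent.

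By Lemma 12, the back and front of $g$ are monomials. They commute with $p^{-w}$ and $q^{w'}$, respectively. So the back is a monomial in $p$ alone, and the front is a monomial in $q$ alone. The same is then true of every divisor of a product $f^rg^s$. Every monomial of such a divisor therefore has degree in $p$ divisible by $m$, and degree in $q$ divisible by $m'$.

*Step 2: $m=1$ or $m'=1$.* For this step we may take $\mathbb K$ algebraically closed. The derivations $D_f,D_g$ commute and are linearly independent over $R$. Let $B$ be their common kernel and $L$ its field of fractions. Each derivation is nonzero on the kernel of the other, since that kernel has transcendence degree three. After inverting $B\setminus\{0\}$, we therefore find $t_1,t_2$ with
$$(B\setminus\{0\})^{-1}R=L[t_1,t_2],\qquad D_f=\partial_{t_1},\qquad D_g=\partial_{t_2}.$$

Thus $B$ is algebraic over $\mathbb K[f,g]$. A nonzero bihomogeneous element of $B$ divides the nonzero constant term of an algebraic relation. It divides each bihomogeneous component of that term, and hence some $f^rg^s$. Since $B$ is spanned by bihomogeneous elements, Step 1 shows that it is fixed pointwise by
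$$\sigma:(p,q)\mapsto(\zeta p,q)\qquad\text{and}\qquad\sigma':(p,q)\mapsto(p,\zeta'q),$$
where $\zeta,\zeta'$ are primitive roots of unity of orders $m,m'$.

We have $D_f\sigma=\zeta\sigma D_f$ and $D_g\sigma=\zeta\sigma D_g$. Hence $\sigma t_i-\zeta t_i\in L$, and likewise $\sigma't_i-\zeta't_i\in L$. Suppose that $m,m'\ge2$. Then $\sigma$ and $\sigma'$ act on the plane $L^2$ as commuting homotheties with ratios different from $1$, so they have a common center. Evaluation at this center is a homomorphism $\pi:R\to L$ that is the identity on $B$ and satisfies $\pi\sigma=\pi\sigma'=\pi$. It must kill all $p_i$ and $q_i$, and hence $f$. This contradicts $\pi(f)=f$.

*Step 3: the shear.* Exchanging the roles of $p$ and $q$ if necessary, assume $m=1$. Then $M=q^e$ has degree $1$ on the whole line of weights. The polynomial $f_\tau=f(p+\tau\nabla M,q)$ is locally nilpotent and has the same bidegree and back as $f$.

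The coefficient of $q^{w'}$ in $f_\tau$ is a polynomial in $\tau$ of degree $|w|\ge1$. Choose a root $\tau$ in an algebraic closure. By Lemma 12(ii) and (3), the front of $f_\tau$ has charge $w$. Hence $f_\tau$ is a multiple of $p^{-w}$, and $f$ is a multiple of $(p-\tau\nabla M)^{-w}$. Comparing the terms of degree $|w|-1$ in $p$ shows that $\tau\in\mathbb K$. ∎

## Appendix B. Proof of Theorem 6

Throughout this appendix, $c$ is a regular level. We write $E\sim E'$ if a chain of height less than $c$ joins $E$ and $E'$.

**Lemma 14.** *Grade $R$ by a degree function $\delta=\deg_{E,a}$ of level $c$. Suppose that $\delta$ is also a degree function of $E'$ and that $\mu(E')<c$. Then the leading forms of the entries of $E'$ make up a graded frame $\bar E'$, which shares with $E'$ a degree function of level less than $c$.*

*Proof.* Write $\delta=\deg_{E',a'}$. Expanding a homogeneous polynomial in $E'$ and taking leading forms shows that $\bar E'$ generates $R$. Taking leading terms in the canonical relations shows that it is a frame.

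Corresponding entries of $E'$ and $\bar E'$ differ by terms of strictly lower degree. By (C), $\deg_{E',b}=\deg_{\bar E',b}$ for all $b\in\square$ near $a'$. Since $\deg_{E',b}f$ is convex in $b$, it is less than $c$ for some such $b$. ∎

**Proposition 15 (Local connectivity).** *Suppose that $E$ and $E'$ share a degree function $\delta$ of level $c$, and that $\mu(E),\mu(E')<c$. Then $E\sim E'$, through frames that all have $\delta$ as a degree function.*

*Proof.* By Lemma 14 we may work with graded frames only. The leading form $\bar f$ is locally nilpotent. Let $C$ be the algebra of polynomials that commute with $\bar f$, which is closed under brackets. We reorder frames and rescale conjugate pairs freely, since this does not change their degree functions.

Call a graded frame *descending* if $\mu<c$. By convexity, this means that some direction $\lambda$ pointing into $\square$ satisfies $\lambda\cdot w<0$ on the polygon $\Pi=\Pi(\bar f)$ of that frame. In particular, $0\notin\Pi$. Call an entry *light* if its weight is exactly $\epsilon$. The light entries are precisely those whose weight cannot be lowered. A *pivot* is an entry that lies in $C$ and is not light.

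*Step 1: every descending frame is equivalent to a descending frame with a pivot.*

Suppose that $\Pi$ lies in none of the four half-planes $w_z\ge0$. The cone over $\Pi$ is then spanned by two linearly independent vertices $w,w'$ in opposite open quadrants. Define $\lambda$ by $\lambda\cdot w=\lambda\cdot w'=-1$. We claim that if $\|v\|=c$, then
$$v\in\operatorname{cone}(w,w')\iff\lambda\cdot v\le-1. \tag{4}$$
Write $v=sw+s'w'$. If $s,s'\ge0$, the triangle inequality gives $s+s'\ge1$. If $s'<0$ and $s+s'\ge1$, the triangle inequality for $sw=v+|s'|w'$ forces $s+s'=1$, contrary to (3). The case $s<0$ is symmetric. This proves (4), and so $[w,w']$ is an edge of $\Pi$.

The directions that are negative on both $w$ and $w'$ form a convex set that avoids the axes. They all have the same signs, and one of them points into $\square$. Hence $\lambda$ does too.

Apply Lemma 13 to the part of $\bar f$ over this edge. The new frame is graded. It shares with the old one the degree function with weights $a+t\lambda$, whose level is less than $c$ for small $t>0$. The new polygon lies in $\lambda\cdot v\le-1$ and contains only one of $w,w'$. By (4), its cone contains fewer lattice points with $\|v\|=c$. There are finitely many such points, so the process ends with $w_z\ge0$ on $\Pi$ for some entry $z$.

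If $z$ is light, a descending direction cannot lower its weight. That direction must then lower the weight of an entry $y$ of the other pair with $w_y>0$ on $\Pi$. By Lemma 12(i), either $z$ or $y$ is a pivot.

*Step 2: descending frames with a common pivot are equivalent.*

Let the frames be $(z,z^*,y,y^*)$ and $(z,\tilde z^*,\tilde y,\tilde y^*)$, with pivot $z$. The centralizer $Z=\mathbb K[z,y,y^*]$ of $z$ contains $\bar f$, $\tilde y$, $\tilde y^*$ and $\tilde z^*-z^*$.

If $z$ divides $\bar f$, lower the weight of $z$ by a small $t>0$ in both frames, and raise that of its conjugate by $t$. By (C) the resulting degree functions agree, and their level is less than $c$.

Otherwise, $\bar f|_{z=0}$ lies over the face $w_z=0$ of $\Pi$. As $0\notin\Pi$, Lemma 12(ii) shows that this face is a vertex. After reordering, $\bar f$ is congruent modulo $z$ to a multiple of a power of $y$, and likewise of $\tilde y$. The entry $y$ is not light, because $c$ is not infinitesimal. After rescaling, unique factorization and the canonical relation in $Z/zZ$ give
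$$\tilde y\equiv y,\qquad \tilde y^*\equiv y^*+u(y)\pmod z .$$
In both frames, lower the weight of $z$ by $t$ and that of $y$ or $\tilde y$ by $t^2$. Among the finitely many monomials of $Z$ involved, those divisible by $z$ lose at least $t/2$ in degree, and the others gain at most $O(t^2)$. For small $t$, the two degree functions agree by (C), and their level is less than $c$.

*Step 3: frames in which $\bar f\in\mathbb K[z,y]$ for commuting entries $z,y$.*

Such a graded frame is descending. Indeed, every monomial of $\bar f$ contains an entry that is not light, and we can lower the weights of these entries.

Moreover, any homogeneous $u\in\mathbb K[z,y]$ with nonzero linear part is an entry of an equivalent frame of the same kind. Up to scaling and renaming, $u=z+\beta y^j$, and we may assume $\beta\neq0$. A shear whose Hamiltonian is a multiple of $y^jz^*$ replaces $z$ by $u$ and keeps $y$. If $y$ were light, then $z$ and $\bar f$ would have infinitesimal degree. So $y$ is a common pivot, and Step 2 applies.

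*Step 4: reduction to the situation of Step 3.*

By Steps 1 and 2, we may assume that $E$ and $E'$ have pivots $z$ and $z'$ that are not proportional, with $\delta(z')\le\delta(z)$. Write $E=(z,z^*,y,y^*)$.

We first make an observation. *If $C$ contains a nonconstant homogeneous element of $\mathbb K[y,y^*]$, then $\bar f\in\mathbb K[z,y]$ after a graded change of the pair $(y,y^*)$.* To see this, note that $D_{\bar f}$ induces on $Z/(z-1)=\mathbb K[y,y^*]$ the locally nilpotent derivation with Hamiltonian $\bar f|_{z=1}$. The homogeneous components of $\bar f|_{z=1}$ are the coefficients of the powers of $z$ in $\bar f$. If the derivation vanishes, they are constants. Otherwise Lemma 11 places them all in $\mathbb K[u]$, and a graded shear makes $u$ an entry.

By homogeneity, $z'=\gamma z+g(z^*,y,y^*)$, where $g\in C$ is nonconstant. The algebra $C$ is closed under $\partial/\partial z^*$, since $z\in C$. So it contains the leading coefficient of $g$ with respect to $z^*$. If that coefficient is nonconstant, the observation applies.

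If it is constant, differentiating $g$ gives a homogeneous element $z^*+v(y,y^*)\in C$. Here $\delta(z^*)\le\delta(z')\le\delta(z)$, so $v$ has degree at most $\frac12$. After a graded linear change of $(y,y^*)$, we therefore have $v=\beta y^j$. A shear whose Hamiltonian is a multiple of $zy^j$ makes $z^*+v$ the entry conjugate to $z$. Then $\bar f$ depends only on the other pair, and the observation applies to the element $\bar f$ itself.

In both cases we obtain a graded frame that contains $z$ and has $\bar f\in\mathbb K[z,y]$. By Steps 2 and 3 it is equivalent to $E$, and we rename it $E$.

*Step 5: conclusion.*

The polynomial $z'$ has a nonzero linear part, as it is an entry of a frame. So if $z'\in\mathbb K[z,y]$, Steps 3 and 2 finish the proof.

Otherwise, bracket $z'$ repeatedly with $z$ and $y$ to obtain a homogeneous $\theta\in C$ of degree exactly one in $(z^*,y^*)$. Since $\delta(\theta)\le\delta(z')<1$, the derivation $D_\theta$ restricts to a nonzero derivation of $\mathbb K[z,y]$ that strictly lowers degrees. Substituting a small rational for $\epsilon$ shows that this restriction is locally nilpotent. It kills $\bar f$. By Lemma 11 and Step 3, we may assume after renaming that $\bar f$ is a multiple of $y^s$. Then $y$ is a pivot and $z'\in C=\mathbb K[y,z,z^*]$.

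Suppose that the linear part of $z'$ involves $z$ or $z^*$. Up to reordering and scaling, $z'=z+v(y,z^*)$. A shear with Hamiltonian in $\mathbb K[y,z^*]$ gives a graded frame that contains both $y$ and $z'$. It is descending, and two applications of Step 2 give $E\sim E'$.

Otherwise, up to scaling, $z'=y+v(z,z^*)$. Since $z'$ is locally nilpotent, so is $v$. By Lemma 11, a graded change of the pair $(z,z^*)$ makes $v\in\mathbb K[z]$. This change keeps the pivot $y$, so it gives an equivalent frame. Now $z'\in\mathbb K[z,y]$, which is the case already treated. ∎

**Lemma 16.** *Suppose that $\mu(E)=c$ and that $E$ has two distinct minimizers. Then both are degree functions of a frame $E'$ with $\mu(E')<c$.*

*Proof.* Let the weights be $a\ne b$, and take the leading form $\bar f$ at their midpoint. The degree of $f$ is constant on $[a,b]$, so $\Pi(\bar f)$ lies on the line through the origin perpendicular to $b-a$.

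In any frame in which $\bar f$ is a pure monomial we have $\mu<c$, because we can lower the weight of one of its variables. So $\Pi(\bar f)$ is a segment, and by Lemma 12(ii) its endpoints lie on opposite rays. Lemma 13 gives a frame $E'$ in which $\bar f$ is a pure monomial. Its shear has degree $1$ on all of $[a,b]$, so both minimizers are degree functions of $E'$. ∎

**Lemma 17 (Peak reduction).** *Suppose that a chain from $E_0$ to $E_r$ has height $c$ and that $\mu(E_0),\mu(E_r)<c$. Then $E_0\sim E_r$.*

*Proof.* If an inner frame has $\mu(E_i)=c$, then $\delta_i$ and $\delta_{i+1}$ are both minimizers of $E_i$. If they are equal, delete $E_i$. If they differ, replace $E_i$ by the frame from Lemma 16. After these operations every frame has $\mu<c$. Now apply Proposition 15 to each $\delta_i$ of level $c$. ∎

*Proof of Theorem 6.* Any two tame frames are joined by a chain. Each $\delta_i$ may be chosen to have level $\ell(E_{i-1},E_i)$, so by Lemma 4 there is a chain of least height. Every value above a regular level is regular.

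(i) Let $E$ be any tame frame such that $c=\mu(E)$ is regular and $c>c_0$, and let $\delta$ be a minimizer of $E$. We show that $E$ does not satisfy the halting condition. By Lemma 14, it suffices to find a frame with $\mu<c$ that has $\delta$ as a degree function.

If $E$ has another minimizer, Lemma 16 supplies this frame. Otherwise, take a chain of least height from $E$ to a frame with $\mu=c_0$. By Lemma 17 its height is $c$, so $\delta_1=\delta$. Carry out the deletions and replacements in the proof of Lemma 17. The second frame of the resulting chain is the one required.

(ii) Suppose that $\delta$ and $\delta'$ are degree functions of tame frames, both of level $c_0$. By Lemma 17, a chain of least height between these frames has height $c_0$. Every frame in it has $\mu=c_0$, and hence has a unique minimizer by Lemma 16. All degree functions in the chain therefore coincide with $\delta$ and $\delta'$. ∎

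## Appendix C. Proof of Theorem 10

Let $\Gamma$ be the amalgamated product, and write $\hat g$ for the image in $\Gamma$ of $g\in\mathcal G_1\cup\mathcal G_2\cup\mathcal G_3$. By Lemma 1 the natural map $\Gamma\to\mathcal T$ is onto. We show that it is injective.

*Lifting transitions.* Let $E,E'$ share a degree function $\delta$, and choose reorderings $\rho,\rho'\in\mathcal G_1$ that sort their weights. The map $g=\rho'\circ E'\circ E^{-1}\circ\rho^{-1}$ lies in the group $\mathcal G_i$ that Lemma 3 assigns to $\delta$. Define
$$[E,E']=\hat\rho'^{\,-1}\,\hat g\,\hat\rho\in\Gamma .$$
Two choices of $\rho$ differ by an element of $\mathcal G_1\cap\mathcal G_i$, again by Lemma 3, and the same holds for $\rho'$. So these choices do not matter.

The choice of $\delta$ does not matter either. By (C), the pairs of weights $(a,a')$ that give a shared degree function form a convex set. A segment in this set can be cut into finitely many closed pieces, on each of which fixed $\rho,\rho'$ sort the weights. The element $[E,E']$ is constant on each piece.

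If three frames share one degree function, then the three sorted transitions lie in the same $\mathcal G_i$, and so
$$[E,E'']=[E',E'']\,[E,E']. \tag{5}$$

*Words as chains.* The *value* of a chain is $[E_{r-1},E_r]\cdots[E_0,E_1]$. By the proof of Lemma 1, $\Gamma$ is generated by the elements $\hat g$ where $g$ is affine or is a shear with Hamiltonian $V(q)$ or $u(q_1)p_2$. For each of these, $[E,g\circ E]=\hat g$, as we see by using the weights $(\frac12,\frac12)$, $(\epsilon,\epsilon)$ and $(\epsilon,\frac13)$, respectively. Hence any $\gamma$ in the kernel of $\Gamma\to\mathcal T$ is the value of a chain from the standard frame to itself.

*Lowering the chain.* Put $f=q_1q_2$, so that the standard frame has $\mu=2\epsilon$. By Lemma 4, we may choose such a chain of least height. By (5), none of the operations in the proof of Lemma 17 changes the value. Each deletion involves three frames that share a degree function, each replacement involves two such triples, and all frames inserted by Proposition 15 share $\delta_i$. The least height is therefore infinitesimal.

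By Lemma 7, after reordering, the position entries of each frame in the chain generate $\mathbb K[q_1,q_2]$ and have infinitesimal weights. Reordering the inner frames does not change the value, by (5). Sorting the weights now requires at most an exchange of the two pairs, which belongs to $\mathcal G_2$. Every factor of the value thus comes from $\mathcal G_2$, and $\gamma=\hat g$ for some $g\in\mathcal G_2$. Since $\gamma$ maps to the identity, $g$ is the identity, and $\gamma=1$. ∎

## References

H. Bass, E. H. Connell and D. Wright. The Jacobian conjecture: reduction of degree and formal expansion of the inverse. *Bulletin of the American Mathematical Society*, 7:287–330, 1982.

H. Bass and G. Meisters. Polynomial flows in the plane. *Advances in Mathematics*, 55:173–208, 1985.

A. Belov-Kanel and M. Kontsevich. Automorphisms of the Weyl algebra. *Letters in Mathematical Physics*, 74:181–199, 2005.

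P. Berger and D. Turaev. Generators of groups of Hamiltonian maps. arXiv:2210.14710, 2022.

J. Dixmier. Sur les algèbres de Weyl. *Bulletin de la Société Mathématique de France*, 96:209–242, 1968.

G. Freudenburg. *Algebraic Theory of Locally Nilpotent Derivations*. Second edition, Springer, 2017.

O. Hadas and L. Makar-Limanov. Newton polytopes of constants of locally nilpotent derivations. *Communications in Algebra*, 28:3667–3678, 2000.

G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3), 2:326–336, 1952.

P. Jin, Z. Lin and B. Xiao. Optimal unit triangular factorization of symplectic matrices. *Linear Algebra and its Applications*, 650:236–247, 2022.

P. Jin, Z. Zhang, A. Zhu, Y. Tang and G. E. Karniadakis. SympNets: intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. *Neural Networks*, 132:166–179, 2020.

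H. W. E. Jung. Über ganze birationale Transformationen der Ebene. *Journal für die reine und angewandte Mathematik*, 184:161–174, 1942.

A. Kanel-Belov, S. Grigoriev, A. Elishev, J.-T. Yu and W. Zhang. Lifting of polynomial symplectomorphisms and deformation quantization. arXiv:1707.06450, 2017.

S. Kuroda. Nagata's conjecture on a polynomial automorphism in positive characteristic. arXiv:2609.14611, 2026.

S. Lamy and P. Przytycki. Presqu'un immeuble pour le groupe des automorphismes modérés. arXiv:1802.00481, 2018.

C. D. Long. An explicit counterexample to the rank-two Poisson conjecture. arXiv:2608.23777, 2026.

E. Løw, J. V. Pereira, H. Peters and E. F. Wold. Polynomial completion of symplectic jets and surfaces containing involutive lines. arXiv:1308.3151, 2013.

J. Moser. On quadratic symplectic mappings. *Mathematische Zeitschrift*, 216:417–430, 1994.

M. Nagata. *On Automorphism Group of $k[x,y]$*. Kinokuniya, 1972.

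R. Rentschler. Opérations du groupe additif sur le plan affine. *Comptes Rendus de l'Académie des Sciences, Série A*, 267:384–387, 1968.

I. P. Shestakov and U. U. Umirbaev. The tame and the wild automorphisms of polynomial rings in three variables. *Journal of the American Mathematical Society*, 17:197–227, 2004.

M. K. Smith. Stably tame automorphisms. *Journal of Pure and Applied Algebra*, 58:209–212, 1989.

B. K. Tapley. Symplectic neural networks based on dynamical systems. arXiv:2408.09821, 2024.

A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

D. Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity*, 16:123–135, 2002.

U. U. Umirbaev. Defining relations of the tame automorphism group of polynomial algebras in three variables. *Journal für die reine und angewandte Mathematik*, 600:203–235, 2006.

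J. H. C. Whitehead. On equivalent sets of elements in a free group. *Annals of Mathematics*, 37:782–800, 1936.

D. Wright. The generalized amalgamated product structure of the tame automorphism group in dimension three. *Transformation Groups*, 20:291–304, 2015.
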